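\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[british]{babel}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\allowdisplaybreaks

\newcommand{\1}[1]{\mathbf{1}\{#1\}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\IP}{{\mathbb P}}
\newcommand{\IE}{{\mathbb E}}
\newcommand{\ee}{{\mathbf e}}
\newcommand{\ML}{{\mathcal M}}
\newcommand{\BB}{{\mathcal B}}

\title{On occupation times of $M/G/\infty$ queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the time that an initially empty $M/G/\infty$ queue with
infinite mean service time spends in a given recurrent state. We find
all the nonzero limit laws that this time can have under deterministic
scaling, and the exact condition on the service distribution for each
of them. Besides the laws of the Darling--Kac theorem there is one
more family, the hitting times of Bessel processes, and every positive
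dimension occurs. We also show that the occupation times of finitely
many recurrent states, taken up to a large independent exponential time
and divided by their means, are jointly close in law to additive
functionals of a single reflected Brownian motion. This needs no
regularity of the service distribution. The same holds at deterministic
times if the mean occupation times vary slowly.
\\[.3cm]\textbf{Keywords:} occupation time, Darling--Kac theorem,
Bessel process, heavy tails
\\[.3cm]\textbf{AMS 2020 subject classifications:}
60K25, 60F05, 60J55
\end{abstract}

This note is about the $M/G/\infty$ queue: arrivals form a Poisson
process of rate~$\lambda$, nobody waits, and the service times are
independent copies of a finite nonnegative random variable~$S$. The
system starts empty, and its state~$Y_t$ is the number of customers
present at time~$t$. Throughout, we assume that $\IE S=\infty$. Then
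\[
 \mu(t):=\lambda\IE(S\wedge t)
\]
is concave and increases to infinity; its right derivative is
$\mu'(t)=\lambda\IP[S>t]$. The variable~$Y_t$ is Poisson with
mean~$\mu(t)$, so that $p_k(t):=\IP[Y_t=k]=M_k(t)e^{-\mu(t)}$, where
$M_k=\mu^k/k!$. Let
\[
 L_k(t)=\int_0^t\1{Y_s=k}\,ds,
 \qquad U_k(t)=\IE L_k(t)=\int_0^t p_k(s)\,ds.
\]
Popov~\cite{Pop} proved that $\liminf_{t\to\infty}Y_t$ is a.s.\ equal to
$k_0=\inf\{k:U_k(\infty)=\infty\}$, and gave examples with
$0<k_0<\infty$. So the queue may have both \emph{transient} states
($k<k_0$) and \emph{recurrent} ones ($k\geq k_0$).

We ask how much time the queue spends in a recurrent state. For an
irreducible recurrent Markov chain, the answer is the Darling--Kac
theorem and its converse (see \cite{DK} and \cite[Section~8.11]{BGT}).
There, a nondegenerate limit law of a scaled occupation time must be
Mittag-Leffler or exponential, it is the same for all states, and it is
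exponential whenever the mean varies slowly. All three statements fail
for the queue.

Two families of random variables with mean one will appear. For
$\alpha\in(0,1]$, let~$\ML_\alpha$ be the Mittag-Leffler variable with
\[
 \IE\ML_\alpha^n=\frac{n!\,\Gamma(1+\alpha)^n}{\Gamma(1+n\alpha)};
\]
in particular, $\ML_1=1$. For $\delta\in(0,\infty)$, let~$\BB_\delta$
be~$\delta$ times the hitting time of~$1$ by a Bessel process of
dimension~$\delta$ started at~$0$ (instantaneously reflected there if
$\delta<2$). Let~$\BB_0$ be exponential with mean one, and let
$\BB_\infty=1$. Finally, for a recurrent state~$k$ we define the
nondecreasing function $\psi_k=M_k\circ U_k^{-1}$ on~$[0,\infty)$.

\begin{theorem}
\label{t_DK}
Assume that $\IE S=\infty$, and let~$k$ be a recurrent state.
\begin{itemize}
\item[(i)] If, for some $\alpha\in(0,1]$,
\begin{equation}
\label{cond_ML}
 \lim_{t\to\infty}\lambda t\,\IP[S>t]=1-\alpha,
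\end{equation}
then $L_k(t)/U_k(t)\to\ML_\alpha$ in law as $t\to\infty$.
\item[(ii)] If~$U_k$ is slowly varying and, for some
$\delta\in[0,\infty]$,
\begin{equation}
\label{cond_Bes}
 \lim_{y\to\infty}\frac{\psi_k(xy)}{\psi_k(y)}=x^{\delta/2}
 \qquad\text{for all }x\in(0,1)
\end{equation}
(where $x^\infty=0$), then $L_k(t)/U_k(t)\to\BB_\delta$ in law as
$t\to\infty$.
\item[(iii)] Conversely, suppose that, for some positive function~$a$,
the ratio $L_k(t)/a(t)$ converges in law to a finite random variable
which is not a.s.\ zero. Then $U_k(t)/a(t)$ has a limit in $(0,\infty)$,
and the assumptions of either~(i) or~(ii) hold.
\end{itemize}
\end{theorem}

Let us comment on earlier work before turning to the proof. The times at
which the system is empty form a regenerative set, a random cutout
set~\cite{FFS,FY}, and $\psi_0\equiv1$. So the case $k=0$ reduces to the
classical theory, and the content of Theorem~\ref{t_DK} is in
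$k\geq1$. A visit to such a state is not a regeneration, and if
$k_0\geq1$ the system empties only finitely often. Part~(i) is in the
spirit of Aaronson, Thaler and Zweim\"uller~\cite{ATZ}, who obtain
Mittag-Leffler limits for certain sets of infinite invariant measure.
For slowly growing occupation times, exponential limits were found in
related settings, such as fractional Brownian motion in the critical
dimension (see~\cite{KK}) and a critical branching process with
immigration~\cite{Wang}. As far as we know, the Bessel limits in~(ii)
and the converse~(iii) are new for $k\geq 1$. We take two ideas
from~\cite{DK}: the method of moments, and the use of an exponential
time to recognise a power function in the converse. Splitting the
customers into old ones and a fresh copy of the system is also the key
step in~\cite{Pop}. The facts on regular variation that we use
(Karamata's theorem and the monotone density theorem) are
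in~\cite[Chapter~1]{BGT}.

\begin{proof}[Proof of Theorem~\ref{t_DK}]
We begin with an estimate for the finite-dimensional distributions
of~$Y$. Fix states $k_1,\ldots,k_n$ and times $0=s_0<s_1<\cdots<s_n$.
Put $g_i=s_i-s_{i-1}$ and $g_{n+1}=\infty$, and define
\[
 F_{k_1,\ldots,k_n}(g)
 =\prod_{i=1}^n e^{-\mu(g_i)}M_{k_i}(g_i\wedge g_{i+1})
 \leq\prod_{i=1}^n p_{k_i}(g_i).
\]
Let also $h_k(t)=\IP[Y_t<k]+t\mu'(t)p_{k-1}(t)$, with $p_{-1}=0$. We
claim that
\begin{multline}
\label{key}
 \big|\IP[Y_{s_1}=k_1,\ldots,Y_{s_n}=k_n]-F_{k_1,\ldots,k_n}(g)\big|\\
 \leq\prod_{i=1}^n\big(p_{k_i}(g_i)+h_{k_i}(g_i)\big)
 -\prod_{i=1}^n p_{k_i}(g_i).
\end{multline}

To prove this, let~$N_i$ be the number of customers who arrive during
$(s_{i-1},s_i]$ and are present at~$s_i$. These~$n$ groups of customers
are independent, $N_i$ is Poisson with mean~$\mu(g_i)$, and
$N_i\leq Y_{s_i}$. For $i<n$, the mean number of members of the $i$th
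group still present at~$s_{i+1}$ is $\mu(g_i+g_{i+1})-\mu(g_{i+1})$.
So, given~$N_i$, its members leave by time~$s_{i+1}$ independently,
each with probability
\[
 \theta_i=\frac{\mu(g_i)+\mu(g_{i+1})-\mu(g_i+g_{i+1})}{\mu(g_i)}.
\]
Put $\theta_n=1$. When $N_i=k_i$ for all~$i$, the event in~\eqref{key}
occurs if and only if, for each $i<n$, the whole $i$th group leaves by
time~$s_{i+1}$. Hence
\begin{align}
 0&\leq\IP[Y_{s_1}=k_1,\ldots,Y_{s_n}=k_n]
   -\prod_i p_{k_i}(g_i)\theta_i^{k_i}\nonumber\\
  &\leq\prod_i\IP[Y_{g_i}\leq k_i]-\prod_i p_{k_i}(g_i).
\label{key1}
\end{align}
Now let $\tilde\theta_i=\mu(g_i\wedge g_{i+1})/\mu(g_i)\leq1$. Then
$\tilde\theta_n=\theta_n$, and for $i<n$ concavity gives
\[
 0\leq\mu(g_i)(\tilde\theta_i-\theta_i)
 =\mu(g_i+g_{i+1})-\mu(g_i\vee g_{i+1})\leq g_i\mu'(g_i).
\]
Since $\prod_i\tilde\theta_i^{k_i}-\prod_i\theta_i^{k_i}
\leq\sum_i k_i(\tilde\theta_i-\theta_i)$ and $kp_k/\mu=p_{k-1}$, we get
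\begin{equation}
\label{key2}
 0\leq F_{k_1,\ldots,k_n}(g)-\prod_i p_{k_i}(g_i)\theta_i^{k_i}
 \leq\sum_i g_i\mu'(g_i)p_{k_i-1}(g_i)\prod_{j\neq i}p_{k_j}(g_j).
\end{equation}
Each of the upper bounds in~\eqref{key1} and~\eqref{key2} is at most the
right-hand side of~\eqref{key}, and the claim follows by subtraction.

For recurrent states, the error in~\eqref{key} is negligible after
integration. Indeed, $\frac{d}{dt}\IP[Y_t<k]=-\mu'(t)p_{k-1}(t)$ a.e.,
so integration by parts gives
\begin{equation}
\label{err}
 \int_0^t h_k(s)\,ds\leq2\sum_{j<k}U_j(t)=o\big(U_k(t)\big).
\end{equation}
The last step uses that $U_k(\infty)=\infty$ and that
$p_j(t)/p_k(t)\to0$ for $j<k$.

For the rest of this proof~$k$ is fixed, and we drop it from the
notation. Let
\[
 m_n(t)=\frac{\IE L(t)^n}{n!\,U(t)^n},\qquad
 \Phi(g)=\prod_{i=1}^{n-1}\min\Big\{1,\frac{M(g_{i+1})}{M(g_i)}\Big\}.
\]
Write $L(t)^n$ as $n!$ times an integral over $s_1<\cdots<s_n\leq t$.
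Then~\eqref{key} and~\eqref{err} show that, as $t\to\infty$,
\begin{equation}
\label{mom}
 m_n(t)=\frac{1}{U(t)^n}\int_{g_1+\cdots+g_n\leq t}
 \Phi(g)\,dU(g_1)\cdots dU(g_n)+o(1).
\end{equation}
In particular, $\limsup_{t\to\infty}m_n(t)\leq1$. Therefore $L(t)/U(t)$
converges in law if and only if all its moments converge, and in that
case their limits are the moments of the limit law and determine it.

Let us prove~(i). By~\eqref{cond_ML}, we have
$\mu(xt)-\mu(t)\to(1-\alpha)\ln x$ for all $x>0$. As $\mu(t)\to\infty$,
the function~$M$ varies slowly. Thus~$p$ is regularly varying with index
$\alpha-1$, and~$U$ is regularly varying with index~$\alpha$. Take
$g_1,\ldots,g_n$ independent, with distribution function $U(\cdot)/U(t)$
on $[0,t]$. Each $g_i/t$ converges in law to a variable with density
$\alpha x^{\alpha-1}$ on $(0,1)$, and $\Phi(g)\to1$ in probability. So
\[
 m_n(t)\to\int_{x_1+\cdots+x_n\leq1}\prod_i\alpha x_i^{\alpha-1}\,dx_i
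 =\frac{\Gamma(1+\alpha)^n}{\Gamma(1+n\alpha)},
\]
as required.

Next, suppose that~$U$ varies slowly. The domain in~\eqref{mom} lies
between $[0,t/n]^n$ and $[0,t]^n$, so we may replace it by the latter.
With $y=U(t)$ and with $\xi_1,\ldots,\xi_n$ independent and uniform on
$(0,1)$, this gives
\begin{equation}
\label{mom_sv}
 m_n(t)=\IE\prod_{i=1}^{n-1}
 \min\Big\{1,\frac{\psi(\xi_{i+1}y)}{\psi(\xi_iy)}\Big\}+o(1).
\end{equation}
Assume~\eqref{cond_Bes}. If $\delta=\infty$, then
$m_n(t)\to\IP[\xi_1<\cdots<\xi_n]=1/n!$, and the limit of $L(t)/U(t)$
is~$1$. If $\delta<\infty$, then
\begin{equation}
\label{mom_Bes}
 m_n(t)\to\IE\prod_{i=1}^{n-1}
 \min\Big\{1,\frac{\xi_{i+1}}{\xi_i}\Big\}^{\delta/2}.
\end{equation}
For $\delta=0$ this equals~$1$, and the limit law is exponential.

To identify the limit for $0<\delta<\infty$ we use Kac's moment formula
(see~\cite{FP}), in a form that will be needed again later. Let~$X$ be a
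diffusion on $[0,\infty)$, possibly explosive, with hitting
times~$\tau_r$. Let $A_1,\ldots,A_n$ be nondecreasing continuous
additive functionals of~$X$ such that, for $x\leq r$ and $f\geq0$,
\begin{equation}
\label{green}
 \IE_x\int_0^{\tau_r}f(X_s)\,dA_i(s)
 =\int_{[0,r]}f(y)\,\nu\big([x\vee y,r]\big)\,dK_i(y).
\end{equation}
Here~$\nu$ is a measure without atoms, $K_i$ is continuous and
nondecreasing, and~$dK_i$ includes an atom of size~$K_i(0)$ at zero. For
levels $r_1,\ldots,r_n$ and a permutation~$\sigma$, write
$r_i^\sigma=\min_{j\geq i}r_{\sigma(j)}$. Then, with $z_{n+1}=\infty$,
\begin{equation}
\label{kac}
 \IE_0\prod_{i=1}^n A_i(\tau_{r_i})
 =\sum_\sigma\int\prod_{i=1}^n\1{z_i\leq r_i^\sigma}\,
 K_{\sigma(i)}(z_i\wedge z_{i+1})\,\nu(dz_i).
\end{equation}
Indeed, expand the product as a sum over~$\sigma$ of integrals of
$\prod_i dA_{\sigma(i)}(s_i)$ over $0=s_0<s_1<\cdots<s_n$. The
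conditions $s_i<\tau_{r_{\sigma(i)}}$, $i\leq n$, say together that~$X$
stays below~$r_i^\sigma$ during $[s_{i-1},s_i]$ for each~$i$. By the
Markov property and~\eqref{green}, the term indexed by~$\sigma$ has mean
\[
 \iint\prod_i\1{y_{i-1}\vee y_i\leq z_i\leq r_i^\sigma}\,
 \nu(dz_i)\,dK_{\sigma(i)}(y_i),\qquad y_0=0.
\]
Integrating each~$y_i$ over $[0,z_i\wedge z_{i+1}]$ gives~\eqref{kac}.

The Bessel process~$R$ of dimension~$\delta$ has scale density
$z^{1-\delta}$ and speed density $2y^{\delta-1}$. So, for $\kappa>0$, it
satisfies~\eqref{green} with
\begin{equation}
\label{bes}
 A(s)=\int_0^s R_w^{\kappa-\delta}\,dw,\qquad
 \nu(dz)=z^{1-\delta}\,dz,\qquad K(y)=\frac{2y^\kappa}{\kappa}.
\end{equation}
Taking $\kappa=\delta$ and $r_1=\cdots=r_n=1$ in~\eqref{kac}, we obtain
\[
 \frac{\IE\BB_\delta^n}{n!}=\int_{[0,1]^n}\prod_{i=1}^{n-1}
 \min\Big\{1,\frac{z_{i+1}}{z_i}\Big\}^{\delta}\prod_{i=1}^n2z_i\,dz_i.
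\]
The substitution $\xi_i=z_i^2$ turns this into the right-hand side
of~\eqref{mom_Bes}, which proves~(ii).

We now turn to the converse. For large~$t$ we have
$\IE L(t)^2\leq3U(t)^2$, so $\IP[L(t)\geq U(t)/2]\geq1/12$ by the
Paley--Zygmund inequality. Since $L(t)/a(t)$ converges in law,
$U(t)/a(t)$ is bounded for large~$t$. Then $L(t)/a(t)$ has bounded
second moment, and so $U(t)/a(t)$ tends to the mean of the limit, which
lies in $(0,\infty)$. Thus $L(t)/U(t)$ converges in law, and
\[
 m_n(t)\to m_n\in[1/n!,1]\qquad\text{for all }n\geq0.
\]

Our main task is to deduce that~$U$ is regularly varying. Put
$u_t(x)=U(xt)/U(t)$. As~$p$ is eventually decreasing, $U$ is eventually
concave. So every sequence of times tending to infinity has a
subsequence~$(t_j)$ along which~$u_{t_j}$ converges, locally uniformly
on $(0,\infty)$, to a nonnegative nondecreasing concave function~$u$
with $u(1)=1$. We claim that there is one $\alpha\in(0,1]$ such that
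every such limit has the form
\begin{equation}
\label{form}
 u(x)=1-\beta+\beta x^\alpha\qquad\text{for some }\beta\in[0,1].
\end{equation}

A constant limit has this form with $\beta=0$, so let~$u$ be
nonconstant, and put $v=u-u(0+)$ and $v(0)=0$. By concavity, there is
$x_*\in(0,\infty]$ such that~$v$ is strictly increasing on $[0,x_*)$ and
constant afterwards. The measure~$dv$ has no atoms and is carried by
$(0,x_*)$. For $x\in(0,x_*)$, concavity also shows that
$u_{t_j}'(x)=t_jp(xt_j)/U(t_j)$ stays bounded away from zero and
infinity. Since $-\ln p=\mu-k\ln\mu+\ln k!$ and $\mu\to\infty$, we have,
for fixed $x,y>0$,
\begin{equation}
\label{logp}
 \ln\frac{p(xt)}{p(yt)}=(1+o(1))\big(\mu(yt)-\mu(xt)\big).
\end{equation}
So $\mu(yt_j)-\mu(xt_j)$ is bounded when $x,y\in(0,x_*)$, and therefore
\begin{equation}
\label{Mflat}
 M(xt_j)/M(yt_j)\to1\qquad\text{for }x,y\in(0,x_*).
\end{equation}
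By monotonicity, this convergence is locally uniform.

Fix $y\in(0,x_*)$, and let $\eta_j\in(0,1)$ tend to zero so slowly that
$u_{t_j}(\eta_j)\to u(0+)$. For each $x>0$, the restriction
of~$du_{t_j}$ to $(\eta_j,x]$ then converges weakly to the restriction
of~$dv$ to $[0,x]$. Formula~\eqref{mom} at time~$xt_j$ gives
\[
 m_nu(x)^n=\lim_{j\to\infty}\int_{x_1+\cdots+x_n\leq x}
 \Phi(t_jx_1,\ldots,t_jx_n)\prod_i du_{t_j}(x_i).
\]
Split this integral according to the set $J=\{i:x_i>\eta_j\}$, and make
two changes in each part, both at a cost of~$o(1)$. First, replace the
constraint by $\sum_{i\in J}x_i\leq x$. This is allowed because the
other coordinates add up to at most~$n\eta_j$ and~$dv$ has no atoms.
Second, for $i\in J$ replace $M(t_jx_i)$ by $M(t_jy)$ in~$\Phi$. This is
allowed by~\eqref{Mflat}, because~$dv$ is carried by $(0,x_*)$
and~$\Phi$ is a bounded Lipschitz function of the numbers $\ln M(g_i)$.

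After these changes, the part indexed by~$J$ factorises as
$c_j(J)\big(v^{*|J|}(x)+o(1)\big)$. Here~$v^{*l}$ is the distribution
function of the $l$-fold convolution of~$dv$, with $v^{*0}=1$. The
factor $c_j(J)\in[0,1]$ is the integral over the coordinates
outside~$J$; it does not depend on~$x$, and it equals~$1$ if $|J|=n$.
Passing to a subsequence along which these factors converge, we find
constants~$c_{n,l}$ such that
\begin{equation}
\label{poly}
 m_n\big(u(0+)+v(x)\big)^n=v^{*n}(x)+\sum_{l=0}^{n-1}c_{n,l}\,v^{*l}(x)
 \qquad\text{for all }x>0.
\end{equation}
This implies that
\begin{equation}
\label{conv}
 v^{*n}=m_nv^n\qquad\text{for all }n\geq0.
\end{equation}
Indeed, \eqref{conv} is trivial for $n=0$. If it holds for all indices
less than~$n$, then~\eqref{poly} expresses~$v^{*n}$ as a polynomial
in~$v$ with leading term~$m_nv^n$. But $0\leq v^{*n}\leq v^n$, and~$v$
takes all sufficiently small positive values. So the coefficients of
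lower order vanish.

Let~$\ee$ be exponential with mean one, and let $q>0$. Then
$\IE v(\ee/q)$ is the Laplace transform of~$dv$, which is finite by
concavity, and so $\IE v^{*n}(\ee/q)=(\IE v(\ee/q))^n$.
By~\eqref{conv}, the variable $v(\ee/q)/\IE v(\ee/q)$ has moments
$1/m_n\leq n!$, and hence its law does not depend on~$q$. Two continuous
nondecreasing functions of~$\ee$ which have the same law coincide.
Therefore $v(x/q)/v(x)$ does not depend on~$x$, and this forces
$v(x)=v(1)x^\alpha$. We have $\alpha\in(0,1]$ because~$v$ is concave and
$v(0+)=0$. Finally, $1/m_2=\Gamma(1+2\alpha)/\Gamma(1+\alpha)^2$. This
expression is strictly increasing in~$\alpha$, so~$\alpha$ is the same
for all nonconstant limits. We have proved~\eqref{form}.

Next, we show that there is only one limit, and that it has $\beta=0$ or
$\beta=1$. Consider the continuous function
\[
 \beta(t)=\frac{U(2t)/U(t)-1}{2^\alpha-1}.
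\]
By~\eqref{form}, its limit points at infinity lie in $[0,1]$. Moreover,
if $t_j\to\infty$ and $\beta(t_j)\to\beta$, then
\begin{equation}
\label{flow}
 \beta(xt_j)\to\frac{\beta x^\alpha}{1-\beta+\beta x^\alpha}
 \qquad\text{uniformly in }x\in[1,2].
\end{equation}
For $0<\beta<1$, the right-hand side is strictly increasing in~$x$.
Suppose that $\liminf\beta(t)<\beta_1<\beta_2<\limsup\beta(t)$. Then
there are intervals $[t_j,t_j']$, with $t_j\to\infty$, on which
$\beta(\cdot)\leq\beta_2$, and such that $\beta(t_j)=\beta_2$ and
$\beta(t_j')=\beta_1$. By~\eqref{flow}, for large~$j$ we have
$\beta(\cdot)>\beta_1$ on $[t_j,2t_j]$, so that $t_j'>2t_j$. But
\eqref{flow} also gives $\beta(2t_j)>\beta_2$, a contradiction.
Thus~$\beta(t)$ converges, and by~\eqref{flow} its limit is~$0$ or~$1$.

If the limit is~$1$, then $u_t(x)\to x^\alpha$. When concave functions
converge to a differentiable one, their one-sided derivatives converge
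as well, so $p(xt)/p(t)\to x^{\alpha-1}$. By~\eqref{logp}, the concave
functions $x\mapsto\mu(xt)-\mu(t)$ then converge to $(1-\alpha)\ln x$.
Taking right derivatives at $x=1$, we obtain~\eqref{cond_ML}.

If the limit is~$0$, then~$U$ varies slowly, and it remains to
verify~\eqref{cond_Bes}. Let $H(y)=\psi(y)^{-1}\int_0^y\psi(z)\,dz$, so
that
\begin{equation}
\label{second}
 \int_0^y\!\!\int_0^y
 \min\Big\{1,\frac{\psi(z_2)}{\psi(z_1)}\Big\}\,dz_1\,dz_2
 =\frac{y^2}{2}+\int_0^yH(z)\,dz.
\end{equation}
By~\eqref{mom_sv} with $n=2$, we have
$2y^{-2}\int_0^yH(z)\,dz\to\rho:=2m_2-1\in[0,1]$. Since~$\psi$ is
nondecreasing, $H(y')-H(y)\leq y'-y$ for $y'>y$. The monotone density
theorem, applied to $2y-H(y)$, now gives $H(y)/y\to\rho$.

If $\rho=0$, the inequality $H(y)/y\geq(1-x)\psi(xy)/\psi(y)$
yields~\eqref{cond_Bes} with $\delta=\infty$. If $\rho>0$, then
$\int_0^y\psi$ has logarithmic derivative $1/H(y)\sim1/(\rho y)$, so it
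is regularly varying with index~$1/\rho$. Hence
$\psi(y)=H(y)^{-1}\int_0^y\psi$ satisfies~\eqref{cond_Bes} with
$\delta=2(1/\rho-1)$. The proof of Theorem~\ref{t_DK} is complete.
\end{proof}

For $0<\delta<\infty$, the law of~$\BB_\delta$ is not one of the
Darling--Kac limits. It is not exponential, since its variance is
$2/(\delta+2)<1$. It is a sum of independent exponential
variables~\cite{Kent}, so, unlike~$\ML_\alpha$, it does not have all
exponential moments.

All these laws do occur. Consider the family of examples
from~\cite{Pop}, where we now allow any $b\in\R$:
\begin{equation}
\label{ex}
 \lambda=1,\qquad \IP[S>s]=\frac1s+\frac{b}{s\ln s}
 \quad\text{for all large }s.
\end{equation}
Here $\mu(t)\sim\ln t$, and there is a constant $C>0$ such that
\begin{equation}
\label{defC}
 e^{-\mu(t)}=\frac{C}{t(\ln t)^b}\qquad\text{for all large }t.
\end{equation}
A state~$k$ is recurrent if and only if $k\geq b-1$. For $k>b-1$ we have
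\[
 U_k(t)\sim\frac{C(\ln t)^{k+1-b}}{k!\,(k+1-b)},
\]
so Theorem~\ref{t_DK}(ii) applies with
\[
 \delta=\frac{2k}{k+1-b}.
\]
Unless $b=1$, different states thus have different limit laws. For
$k=1$, the dimension runs through $(0,\infty)$ as~$b$ runs through
$(-\infty,2)$. For instance, if $b=0$, the time spent with exactly one
customer is, after scaling, asymptotically distributed as the exit time
of a linear Brownian motion from $[-1,1]$. If $b=4/3$, the empty state
is transient, and one gets instead the exit time of a three-dimensional
Brownian motion from a ball.

These laws have a common source: one diffusion describes all the
recurrent states at once, even when there is no limit law. Let~$W$ be a
reflected Brownian motion on $[0,\infty)$ started at~$0$. Let
$\ell(x,r)$ be its local time at~$x$ up to the hitting time of~$r$,
normalised so that $2\ell(\cdot,r)$ is the continuous version of the
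occupation density. For $q\geq0$, define
\[
 V_q(t)=\int_0^te^{-qs-\mu(s)}\,ds,\qquad
 A_k^q(t)=\int_{[0,t]}\ell\big(V_q(x),V_q(t)\big)\,dM_k(x),
\]
where~$dM_0$ is the unit mass at zero. Let $A_k^q(\infty)$ be the
increasing limit of~$A_k^q(t)$. We write $\overline{Z}=Z/\IE Z$, and say
that two families of random vectors \emph{merge} if the Prokhorov
distance between their laws tends to zero.

\begin{theorem}
\label{t_BM}
Assume that $\IE S=\infty$, and let $k_1,\ldots,k_d$ be recurrent
states, not necessarily distinct.
\begin{itemize}
\item[(i)] Let~$\ee$ be exponential with mean one and independent of the
queue. Then $\big(\overline{L_{k_i}(\ee/q)}\big)_{i\leq d}$ and
$\big(\overline{A^q_{k_i}(\infty)}\big)_{i\leq d}$ merge as
$q\downarrow0$.
\item[(ii)] If $U_{k_1},\ldots,U_{k_d}$ are slowly varying, then
$\big(\overline{L_{k_i}(t_i)}\big)_{i\leq d}$ and
$\big(\overline{A^0_{k_i}(t_i)}\big)_{i\leq d}$ merge as
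$\min_it_i\to\infty$. This assumption holds whenever
$\lambda t\,\IP[S>t]\to1$.
\end{itemize}
\end{theorem}

\begin{proof}
We compare mixed moments. Since repetitions are allowed, it is enough to
consider a product of~$n$ factors indexed by arbitrary pairs $(k_i,t_i)$
of the kind described in the theorem. Abbreviate
$F_\sigma=F_{k_{\sigma(1)},\ldots,k_{\sigma(n)}}$ and
$t_i^\sigma=\min_{j\geq i}t_{\sigma(j)}$.

If~$W$ starts from $x\leq r$, then $\ell(y,r)$ has mean $r-x\vee y$ for
$y\leq r$. Therefore the diffusion $X=V_q^{-1}(W)$
satisfies~\eqref{green} with $\nu=dV_q$ and $K=M_k$, for the additive
functional whose value at the hitting time of~$t$ is~$A_k^q(t)$.
By~\eqref{kac},
\begin{equation}
\label{momA}
 \IE\prod_{i=1}^nA^q_{k_i}(t_i)
 =\sum_\sigma\int_{\prod_i[0,t_i^\sigma]}
 e^{-q(g_1+\cdots+g_n)}F_\sigma(g)\,dg.
\end{equation}
Monotone convergence extends this to $t_i=\infty$. Taking $n=1$, we see
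that $\IE A_k^0(t)=U_k(t)$ and
$\IE A_k^q(\infty)=\hat p_k(q)=\IE L_k(\ee/q)$, where a hat denotes the
Laplace transform. So the two vectors are divided by the same numbers.
Also, since $F_\sigma(g)\leq\prod_ip_{k_{\sigma(i)}}(g_i)$, the $n$th
moment of $\overline{A_k^q(t)}$ is at most~$n!$.

For~(i), note that $\IE\prod_iL_{k_i}(\ee/q)$ is given by the right-hand
side of~\eqref{momA} with all $t_i=\infty$ and with~$F_\sigma$ replaced
by the corresponding probability from~\eqref{key}. Hence the two moments
differ by at most
\[
 n!\Big(\prod_i\big(\hat p_{k_i}(q)+\hat h_{k_i}(q)\big)
 -\prod_i\hat p_{k_i}(q)\Big).
\]
For a recurrent state, $\hat p_k(q)=\IE U_k(\ee/q)\to\infty$ as
$q\downarrow0$, and so
$\hat h_k(q)=\IE\int_0^{\ee/q}h_k(s)\,ds=o(\hat p_k(q))$
by~\eqref{err}. The difference is therefore
$o(\prod_i\hat p_{k_i}(q))$.

For~(ii), \eqref{key} and~\eqref{err} give
\[
 \IE\prod_iL_{k_i}(t_i)=\sum_\sigma\int_{D_\sigma}F_\sigma(g)\,dg
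 +o\Big(\prod_iU_{k_i}(t_i)\Big),
\]
where~$D_\sigma$ is defined by $g_1+\cdots+g_i\leq t_i^\sigma$ for
all~$i$. As~$t_i^\sigma$ is nondecreasing in~$i$, this set lies between
$\prod_i[0,t_i^\sigma/n]$ and $\prod_i[0,t_i^\sigma]$. Replacing it by
the larger box changes the integral by at most
\[
 \prod_iU_{k_{\sigma(i)}}(t_i^\sigma)
 -\prod_iU_{k_{\sigma(i)}}(t_i^\sigma/n)
 =o\Big(\prod_iU_{k_i}(t_i)\Big),
\]
by slow variation, and we arrive at~\eqref{momA} with $q=0$. If
$\lambda t\,\IP[S>t]\to1$, then each~$p_k$ is regularly varying with
index~$-1$, so~$U_k$ is indeed slowly varying.

In both cases, from any sequence of parameters we can extract a
subsequence along which the two normalised vectors converge in law. The
limits have the same mixed moments, and the $n$th moment of each
coordinate is at most~$n!$. So the two limit laws coincide, and the
vectors merge.
\end{proof}

In the examples~\eqref{ex} with $b>-1$, the rescaled diffusion can be
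replaced by a Bessel process. At the boundary value $k=b-1\geq1$, where
$\delta=\infty$, the convergence to a constant holds almost surely.

\begin{theorem}
\label{t_ex}
Assume~\eqref{ex}, and let~$C$ be as in~\eqref{defC}.
\begin{itemize}
\item[(i)] Let $b>-1$, and let~$R$ be a Bessel process of dimension
$1+b$ started at~$0$, with hitting times~$\tau_r$. As $t\to\infty$,
\[
 \frac{L_k(t^r)}{(\ln t)^{k+1-b}}\to
 \frac{C}{2(k-1)!}\int_0^{\tau_r}R_s^{k-1-b}\,ds
\]
in law, jointly for any finite set of pairs $(k,r)$ with $k\geq1$,
$k>b-1$ and $r>0$.
\item[(ii)] If $b\geq2$ is an integer, so that $k_0=b-1$, then
\[
 \lim_{t\to\infty}\frac{L_{k_0}(t)}{\ln\ln t}=\frac{C}{k_0!}
 \qquad\text{a.s.}
\]
\end{itemize}
\end{theorem}

Part~(i) offers an interpretation of the coexistence found
in~\cite{Pop}. By~\eqref{green} and~\eqref{bes}, for $k\geq1$ the
integral $\int_{\tau_1}^\infty R_s^{k-1-b}\,ds$ has mean
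$\frac2k\int_1^\infty z^{k-b}\,dz$, which is finite exactly when the
state~$k$ is transient. Part~(ii) has no analogue for irreducible null
recurrent Markov chains: there, no deterministic scaling makes the
occupation time of a state converge a.s.\ to a positive finite constant
\cite[Theorem~2.4.2]{Aar}.

\begin{proof}[Proof of Theorem~\ref{t_ex}]
Take pairs $(k_i,r_i)$, $i\leq n$, as in~(i), and put
$\gamma_i=k_i+1-b>0$. By the proof of Theorem~\ref{t_BM}(ii), the moment
$\IE\prod_iL_{k_i}(t^{r_i})$ equals~\eqref{momA} with $q=0$ and
$t_i=t^{r_i}$, up to $o(\prod_i(\ln t)^{\gamma_i})$. Divide by
$\prod_i(\ln t)^{\gamma_i}$ and substitute $g_i=t^{z_i}$. Since
$F_\sigma(g)\leq\prod_ip_{k_{\sigma(i)}}(g_i)$, the region where some
$z_i<\varepsilon$ contributes $O(\varepsilon^{\min_i\gamma_i})$ in the
limit. On the remaining region we use~\eqref{defC} and the uniform
asymptotics $M_k(t^z)\sim(z\ln t)^k/k!$. Letting $t\to\infty$ and then
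$\varepsilon\to0$, we find that the normalised moment tends to
\[
 \sum_\sigma\int\prod_{i=1}^n\1{0<z_i\leq r_i^\sigma}\,
 \frac{C(z_i\wedge z_{i+1})^{k_{\sigma(i)}}}{k_{\sigma(i)}!}\,
 z_i^{-b}\,dz_i.
\]
By~\eqref{kac} and~\eqref{bes}, with $\delta=1+b$ and $\kappa=k_i$, this
is the corresponding moment of the claimed limit. As before, these
moments determine the law, and~(i) follows.

For~(ii), let $k=b-1\geq1$ and drop it from the notation. We have
$p(t)\sim C/(k!\,t\ln t)$, so $U(t)\sim(C/k!)\ln\ln t$. Also,
$H(U(t))=M(t)^{-1}\int_0^tM(s)p(s)\,ds\to C/(k\cdot k!)$, so~$H$ is
bounded. All states below~$k$ are transient, so $\int_0^\infty h_k$ is
finite by~\eqref{err}. Now~\eqref{key} with $n=2$ and~\eqref{second}
give
\[
 \IE L(t)^2\leq U(t)^2+2\int_0^{U(t)}H(z)\,dz+O(U(t)),
\]
that is, $\operatorname{Var}L(t)=O(U(t))$. Choose~$t_j$ with
$U(t_j)=j^2$. By Chebyshev's inequality and the Borel--Cantelli lemma,
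$L(t_j)/U(t_j)\to1$ a.s. Since~$L$ is nondecreasing and
$U(t_{j+1})/U(t_j)\to1$, it follows that $L(t)/U(t)\to1$ a.s.
\end{proof}

\end{document}
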